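# Minimax Learning with Corrupted Labels for Every Class and Every Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax excess risk of agnostic classification from corrupted labels, for each hypothesis class, each corruption model and each sample size. The corruption may be non-invertible, may depend on the instance, and may be known only up to a convex set. For $n$ examples and $k$ labels, one scale-sensitive shattering quantity gives the risk within a factor $O(\log n\,\log(nk))$. When the model does not depend on the instance, the factor is also $O(k\log k)$. For a fixed number of labels this is the exact order, and for a known channel it has a closed form. The second bound is attained by minimizing a biased loss built on a spanning tree of the labels. We also show that no corrected loss can avoid the factor $k$, and that the standard unbiased correction can have constant excess risk where the minimax risk is of order $n^{-1/2}$.

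## 1 Introduction

Training labels often reach the learner through a channel. They may be flipped (Angluin & Laird, 1988), replaced by a set of candidates (Cid-Sueiro, 2012), or replaced by a class to which the example does not belong (Ishida et al., 2017). With clean labels and a fixed number of classes, the cost of learning is understood: every class of Natarajan dimension $d\le n$ has minimax excess risk of order $\sqrt{d/n}$ (Natarajan, 1989; Ben-David et al., 1995). For corrupted labels, the general theory of van Rooyen & Williamson (2018) gives an upper bound through an inverse of the channel and a lower bound through its contraction coefficient. These bounds can be far apart already for three labels, and the upper bound is void when the channel cannot be inverted. Two basic questions remain. What is the minimax risk of a given class under a given corruption? Can it be attained by correcting the loss?

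We answer both questions for the zero-one loss. A corruption model induces a family of distances between labels, indexed by the amount of data available per decision. We show that the minimax risk is governed by the sets that the class shatters with distant label pairs, a set of size $d$ being measured in the distance of index $d/n$. The class and the channel cannot be summarized separately: under one channel, two classes that differ only by a renaming of the labels can have risks of order $n^{-1/2}$ and $1$. We then construct a corrected loss that is optimal within a factor $O(k\log k)$, and prove that a factor of order $k$ is unavoidable for corrected losses. Our general learner escapes this limit by using different corrections for different comparisons between hypotheses.

Section 2 reviews earlier work, and Section 3 introduces the model and the label distances. Section 4 states the results, Section 5 applies them to explicit channels, and Section 6 lists what remains open. The proofs are in the Appendix.

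## 2 Related work

Learning from corrupted labels has been studied through the design of losses, through conditions for learnability, and as an inverse problem.

*Corrected losses:* Natarajan et al. (2013) analyzed the unbiased correction for binary labels. Patrini et al. (2017) and Zhang et al. (2021) treated invertible multiclass channels. El Firdoussi & Seddik (2024) treat the corrected labels as free parameters, as we do, and show that tuned values beat the unbiased ones for a ridge classifier on a Gaussian mixture. *Realizable problems:* Liu & Dietterich (2014) and Wang et al. (2020) gave separation conditions for learning from indirect supervision. Wu et al. (2024) modeled noise by convex sets of distributions and obtained online bounds in terms of a Hellinger gap. These works assume that a hypothesis generates the clean labels. *Clean labels:* For large label sets, the Natarajan dimension must be complemented by the DS dimension (Brukhim et al., 2022; Li et al., 2026). *Linear functionals:* Donoho & Liu (1991), Juditsky & Nemirovski (2009) and Polyanskiy & Wu (2019) showed that a modulus of continuity determines the risk of estimating one linear functional over a convex model.

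The closest work is van Rooyen & Williamson (2018). Its bounds multiply a complexity term by a constant of the channel, and Proposition 5.1 shows that bounds of this form cannot be tight for every class. We know of no earlier class-by-class characterization. Several of our tools are borrowed. Lemma 3.4 is a version of the duality of Juditsky–Nemirovski and Polyanskiy–Wu. Lemmas A.2 and A.3 follow Alon et al. (1997). Lemma A.4 uses the tree argument of Mendelson & Vershynin (2003) and is close to a lemma of Kerr & Li (2007). Lemma A.5 follows Catoni (2012). What is new is the complexity measure, a chaining argument in which the distance changes between levels while the radius stays fixed, and the two results on corrected losses.

## 3 Problem setting and Background

### 3.1 Multiclass classification with corrupted labels

An example is a triple $(x,y,z)$, with an instance $x\in\mathcal X$, a clean label $y\in[k]$, $k\ge2$, and an observation $z$ in a finite set $\mathcal Z$. No bound will depend on $|\mathcal Z|$. We take $\mathcal X$ countable only to avoid measurability questions. Logarithms are natural unless a base is shown, and $C$ denotes a universal constant.

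A *corruption model* assigns to each $x$ a known compact convex set $\mathcal C_x$ of probability laws on $[k]\times\mathcal Z$. For each label $a$, this set must contain a law $\mu^a$ under which $y=a$ almost surely. The clean labels are therefore unrestricted. A distribution $P$ is *admissible* if the conditional law of $(y,z)$ given $x$ lies in $\mathcal C_x$ for every $x$.

The learner sees $n$ independent pairs $(x_i,z_i)$. For a nonempty class $\mathcal H\subseteq[k]^{\mathcal X}$, the excess risk and the minimax risk are
$$
\mathcal E_P(\hat h)=P(\hat h(x)\ne y)-\inf_{h\in\mathcal H}P(h(x)\ne y),\qquad
R_n=\inf_{\hat h}\ \sup_{P\text{ admissible}}\mathbb E\,\mathcal E_P(\hat h).
$$
The infimum includes randomized learners and learners whose output lies outside $\mathcal H$.

**Remark 3.1 (On the corruption model).** A *known channel* is a row-stochastic matrix $T$ with $T_{yz}=P(z\mid y)$. It corresponds to the set of laws $(p_yT_{yz})$, where $p$ ranges over the simplex $\Delta_k$. This covers class-conditional flips, candidate sets, complementary labels and locally private labels. Letting $T$ depend on $x$ covers logged bandit feedback with a known policy. Letting each row of $T$ vary in a convex set covers unknown instance-dependent noise.

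**Corrected losses.** The usual approach chooses $\tilde\ell:[k]\times\mathcal Z\to\mathbb R$ and returns
$$
\hat h\in\arg\min_{h\in\mathcal H}\ \sum_{i=1}^n\tilde\ell(h(x_i),z_i).\tag{1}
$$
Three choices are relevant here.

- *Naive loss:* $\tilde\ell(a,z)=\mathbf 1\{a\ne z\}$, when $\mathcal Z=[k]$.
- *Unbiased loss:* a solution of $\sum_zT_{yz}\tilde\ell(a,z)=\mathbf 1\{a\neq y\}$ for all $a,y$, when one exists.
- *Tree loss:* the biased loss constructed in Section 4.2.

### 3.2 Background on shattering and label distances

**Definition 3.2 (Shattered cube; Natarajan, 1989).** A *cube* of size $d$ is a list $(x_i,a_i,b_i)_{i\le d}$ with $a_i\ne b_i$. The class $\mathcal H$ *shatters* it if, for every choice of $c_i\in\{a_i,b_i\}$, some $h\in\mathcal H$ has $h(x_i)=c_i$ for all $i$. The largest size of a shattered cube is the Natarajan dimension $d_N$.

The points of a shattered cube are necessarily distinct. We next measure how hard it is to choose between two labels at one point. For a signed measure $\nu$ on $[k]\times\mathcal Z$, let $\nu_Y$ and $\nu_Z$ be its marginals. Put
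$$
\chi(\nu,\mu)=\sum_z\frac{\nu_Z(z)^2}{\mu_Z(z)},
$$
with $0/0=0$ and $t/0=\infty$ for $t>0$.

**Definition 3.3 (Label distance).** For $\lambda>0$,
$$
\rho^x_\lambda(a,b)=\max\Big\{\nu_Y(a)-\nu_Y(b):\ \nu\in\tfrac12(\mathcal C_x-\mathcal C_x),\ \mu\in\mathcal C_x,\ \chi(\nu,\mu)\le\lambda\Big\}.
$$

The maximum exists because $\chi$ is lower semicontinuous. We omit $x$ when it plays no role. Up to constants, $\rho_\lambda(a,b)$ is the largest change in $P(y=a)-P(y=b)$ that $1/\lambda$ observations can miss. For a known channel,
$$
\rho_\lambda(a,b)=\max\Big\{v_a-v_b:\ \mathbf 1^\top v=0,\ \|v\|_1\le1,\ \min_{p\in\Delta_k}\sum_z\frac{(T^\top v)_z^2}{(T^\top p)_z}\le\lambda\Big\}.\tag{2}
$$
By duality, the distance also measures the best trade-off between bias and variance.

**Lemma 3.4 (Optimized scores).** For all $x,a,b$ and $\lambda\in(0,1]$, there is a function $g=g^{x,\lambda}_{a,b}:\mathcal Z\to\mathbb R$ such that, with $\rho=\rho_\lambda^x(a,b)$, every $\mu\in\mathcal C_x$ satisfies
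$$
\big|\mathbb E_\mu g(z)-(\mu_Y(a)-\mu_Y(b))\big|\le\rho,\qquad \mathbb E_\mu g(z)^2\le 25\rho^2/\lambda .
$$

## 4 Main Results

### 4.1 Minimax risk of an arbitrary class

The results are expressed through the quantity
$$
\varepsilon_n=\sup\Big\{\min_{i\le d}\rho^{x_i}_{d/n}(a_i,b_i):\ 1\le d\le n,\ \ \mathcal H\text{ shatters }(x_i,a_i,b_i)_{i\le d}\Big\},\tag{3}
$$
with $\varepsilon_n=0$ if $\mathcal H$ has one element.

**Theorem 4.1 (Minimax risk).** For every class, every corruption model and every $n\ge2$,
$$
\frac{\varepsilon_n}{64}\ \le\ R_n\ \le\ 144\,\lceil\log_2n\rceil\,\log(2nk^2)\ \varepsilon_n .
$$
The upper bound is attained by a learner with values in $\mathcal H$. The lower bound holds even over distributions whose Bayes classifier belongs to $\mathcal H$.

For clean labels, $\rho_\lambda(a,b)=\min(1,\sqrt\lambda)$ whenever $a\neq b$, and we recover $\varepsilon_n=\min(1,\sqrt{d_N/n})$. For binary labels flipped with probability $(1-s)/2$, formula (2) gives $\rho_\lambda(1,2)=\min(1,\sqrt\lambda/s)$. In general, (3) lets a class make many independent choices between labels that are easy to compare, but only a few between labels that are hard to compare.

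**Remark 4.2 (On the logarithmic factors).** The factor in Theorem 4.1 cannot be a universal constant. It must grow with $k$ even for clean labels, since there are finite classes with $d_N=1$ and arbitrarily large sample complexity (Brukhim et al., 2022). It must also grow with $n$: Appendix B.1 gives an instance-dependent model with $k=2$ in which $R_n/\varepsilon_n$ is at least of order $\sqrt{\log n}$.

### 4.2 Optimized loss correction

Suppose now that $\mathcal C_x$ does not depend on $x$, and fix a target accuracy $\varepsilon\in(0,1)$. Give each pair of distinct labels the weight
$$
\kappa(a,b)=\max\{d\in[n]:\rho_{d/n}(a,b)\le\varepsilon\},\qquad\max\emptyset=0 .
$$
Take a maximum-weight spanning tree on $[k]$, rooted at label $1$. For an edge $e$ with child $a_e$ and parent $b_e$, let $\kappa_e$ be its weight, and let $B_e$ consist of $a_e$ and its descendants. Let $g_e$ be the score of Lemma 3.4 for $(a_e,b_e)$ at $\lambda=\kappa_e/n$, with $g_e=0$ if $\kappa_e=0$. The *tree loss* is
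$$
\tilde\ell_\varepsilon(a,z)=-\sum_{e:\,a\in B_e}g_e(z).
$$
It depends on the class only through the choice of $\varepsilon$.

**Theorem 4.3 (Tree loss).** If $\varepsilon_n\le\varepsilon$, then every rule (1) with the loss $\tilde\ell_\varepsilon$ has expected excess risk at most $Ck\log k\cdot\varepsilon$ under every admissible distribution. Consequently,
$$
\varepsilon_n/64\le R_n\le Ck\log k\cdot\varepsilon_n .
$$

For a known channel, the rate has a closed form. Delete the zero columns of $T$, and set $G=T\,\mathrm{Diag}(T^\top\mathbf 1)^{-1}T^\top$. Let $d_{ab}$ be the largest $d\le n$ such that $\mathcal H$ shatters a cube of size $d$ that uses the pair $\{a,b\}$ at every point. Put $\lambda_{ab}=d_{ab}/n$, and let $e_1,\dots,e_k$ be the standard basis.

**Corollary 4.4 (Closed form).** For a known channel and $|\mathcal H|\ge2$, we have $r_n/(64\sqrt k)\le R_n\le Ck^2\log k\cdot r_n$, where
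$$
\boxed{\,r_n=\max_{a\ne b:\ d_{ab}\ge1}\sqrt{\lambda_{ab}\,(e_a-e_b)^\top(G+\lambda_{ab}I)^{-1}(e_a-e_b)}\,}
$$

For fixed $k$, this determines $R_n$ up to constants, uniformly over classes, channels and sample sizes. The inverse of the channel is replaced by a ridge-regularized inverse, with a separate penalty for each pair of labels. Letting $n\to\infty$ shows that $R_n\to0$ exactly when $d_N<\infty$ and $e_a-e_b$ lies in the column span of $T$ for every pair with $d_{ab}\ge1$.

The factor in Theorem 4.3 is optimal among corrected losses, up to $\log k$.

**Theorem 4.5 (Limit of loss correction).** For all sufficiently large $k$ and for $n=k^{14}$, there are an invertible known channel and a finite class with
$$
\varepsilon_n\le C/k^2,\qquad R_n\le C\log^2k/k^2,
$$
for which the following holds. For every loss $\tilde\ell$ that depends on its first argument, and every way of breaking ties, rule (1) has expected excess risk at least $1/(256k)$ under some admissible distribution.

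The loss in this theorem may be tuned to the channel, the class and the sample size.

## 5 Examples with explicit channels

The first example shows that the risk depends on which labels the class compares. It also shows that the unbiased correction can fail completely.

**Proposition 5.1 (Three labels).** Let $\mathcal H_{ab}$ consist of the two constant classifiers $a$ and $b$. There is a sequence of invertible $3\times3$ channels $T_n$ such that:

1. $R_n\le C/\sqrt n$ for $\mathcal H_{12}$, while $R_n\ge3/256$ for $\mathcal H_{13}$;
2. on $\mathcal H_{12}$, rule (1) with the unbiased loss has worst-case excess risk at least $1/2-o(1)$.

In the second example the labels lie on a cycle, as quantized angles do. The annotator reports the true label with probability $1/2$ and each neighbor with probability $1/4$. For even $k$, this channel has no unbiased loss.

**Proposition 5.2 (Off-by-one errors).** Let $\mathcal H$ be invariant under permutations of the labels, as the class of multiclass linear predictors is. Suppose that $1\le d_N\le n$ and $k\ge9(n/d_N)^{1/4}$. For the channel above,
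$$
\tfrac14(d_N/n)^{1/4}\le\varepsilon_n\le9\,(d_N/n)^{1/4}.
$$

In this range, the noise changes the exponent of the minimax rate from $1/2$ to $1/4$.

## 6 Conclusion & future directions

The minimax risk of agnostic learning from corrupted labels is determined, up to logarithms, by the cubes that the class shatters and the distances that the corruption induces on their labels. With a fixed number of labels and a model that does not depend on the instance, one biased loss attains the exact order. With many labels, corrected losses can lose a factor nearly linear in $k$.

Three questions remain. We do not know the best logarithmic factor in Theorem 4.1. The learner in that theorem is not computationally efficient, and we do not know whether polynomially many calls to a cost-sensitive minimization oracle can match it. Finally, we have not characterized the faster rates that are possible when the clean labels are realizable.

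# Appendix

Appendix A collects the lemmas and proves Lemma 3.4. Appendix B proves Theorem 4.1. Appendix C treats the tree loss and the closed form, Appendix D proves Theorem 4.5, and Appendix E covers the examples.

## A Useful lemmas

**Lemma A.1 (Label distances).**

1. $\rho_\lambda$ is symmetric, vanishes on the diagonal, satisfies the triangle inequality, takes values in $[0,1]$, and is nondecreasing in $\lambda$.
2. $\rho_{t\lambda}\le\sqrt t\,\rho_\lambda$ for $t\ge1$.
3. $\rho_\lambda(a,b)\ge\sqrt\lambda$ for $a\ne b$ and $\lambda\le1$.

*Proof.* The set of feasible $\nu$ does not depend on $(a,b)$, is invariant under $\nu\mapsto-\nu$, and grows with $\lambda$. Its elements satisfy $\|\nu_Y\|_1\le1$. This gives part 1. If $\nu$ is feasible at $t\lambda$, then $\nu/\sqrt t$ is feasible at $\lambda$, which gives part 2.

For part 3, take $\nu=\sqrt\lambda(\mu^a-\mu^b)/2$ and $\mu=(\mu^a+\mu^b)/2$. Then $|\nu_Z|\le\sqrt\lambda\,\mu_Z$, so $\chi(\nu,\mu)\le\lambda$. Moreover $\nu_Y(a)-\nu_Y(b)=\sqrt\lambda$. ∎

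*Proof of Lemma 3.4.* If $a=b$, take $g=0$. Otherwise $\rho>0$. Discard the symbols $z$ that have probability zero under every law in $\mathcal C_x$. Put $f(y)=\mathbf 1\{y=a\}-\mathbf 1\{y=b\}$ and
$$
\Phi(g;\nu,\mu)=\langle\nu_Y,f\rangle-\langle\nu_Z,g\rangle+\frac{\lambda}{4\rho}\langle\mu_Z,g^2\rangle ,
$$
for $\nu\in\frac12(\mathcal C_x-\mathcal C_x)$ and $\mu\in\mathcal C_x$. Let $t=\chi(\nu,\mu)/\lambda$. If $t=\infty$, then $\inf_g\Phi=-\infty$. Otherwise, minimizing over each $g(z)$ and using Lemma A.1 gives
$$
\inf_g\Phi=\langle\nu_Y,f\rangle-\rho t\le\rho\max(1,\sqrt t)-\rho t\le\rho .
$$

The function $\Phi$ is continuous, convex in $g$, and linear in $(\nu,\mu)$, which ranges over a compact convex set. The minimax theorem (Sion, 1958) therefore gives $\inf_g\max_{\nu,\mu}\Phi\le\rho$. The maximum is the sum of two nonnegative terms, one in $\nu$ and one in $\mu$, and the second is coercive in $g$. Hence a minimizer $g_0$ exists, and
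$$
\max_\nu\big(\langle\nu_Y,f\rangle-\langle\nu_Z,g_0\rangle\big)\le\rho,\qquad\max_\mu\mathbb E_\mu g_0^2\le4\rho^2/\lambda .
$$

By the first inequality, $\mathbb E_\mu[f(y)-g_0(z)]$ ranges over an interval of length at most $2\rho$. Let $c$ be its midpoint. Then $g=g_0+c$ has the required bias. Under $\mu=(\mu^a+\mu^b)/2$ we have $\mathbb E_\mu f=0$, so $|c|\le\rho+2\rho/\sqrt\lambda\le3\rho/\sqrt\lambda$. The triangle inequality in $L^2$ gives the bound on the second moment. ∎

For the next three lemmas, view a nonempty set $F\subseteq[k]^m$ as a class on $[m]$. At each coordinate $i$, some unordered pairs of distinct labels are declared *marked*. A cube is marked if all its pairs are. Let $\mathrm{sh}(F)$ count the marked cubes shattered by $F$, without regard to order and including the empty cube. Write $F_{i,a}=\{u\in F:u_i=a\}$.

**Lemma A.2 (Splitting).** If $\{a,b\}$ is marked at $i$ and $F_{i,a},F_{i,b}$ are nonempty, then $\mathrm{sh}(F)\ge\mathrm{sh}(F_{i,a})+\mathrm{sh}(F_{i,b})$.

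*Proof.* A cube shattered by either subset avoids coordinate $i$ and is shattered by $F$. If both subsets shatter it, then $F$ also shatters its extension by $(i,a,b)$. These extensions are distinct and make up for the cubes counted twice. ∎

**Lemma A.3 (Packing).** Suppose that any two distinct elements of $F$ form a marked pair at some coordinate, and that $F$ shatters no marked cube of size $d\geq 1$. Then $\log|F|\le2d\log^2(2mk^2)$.

*Proof.* Put $K=2mk^2$. A subset $F'\subseteq F$ with at least two elements contains at least $|F'|/3$ disjoint pairs of elements. There are at most $mk^2/2$ choices of a coordinate and a label pair. So for some $\{a,b\}$ marked at some $i$, both $F'_{i,a}$ and $F'_{i,b}$ have at least $|F'|/K$ elements. By Lemma A.2 and induction on the integer $t\geq0$, $|F'|\ge K^t$ implies $\mathrm{sh}(F')\ge2^t$.

On the other hand, $\mathrm{sh}(F)\le(1+mk^2/2)^{d-1}\le K^{d-1}$. Taking $t=\lfloor\log_K|F|\rfloor$ gives
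$$
\log_K|F|\le(d-1)\log_2K+1\le d\log_2K,
$$
and the claim follows. ∎

**Lemma A.4 (Merging labels).** Let $B\subset[k]$ and $d\ge1$. Mark the pairs that have exactly one label in $B$. If $\mathcal H$ shatters no marked cube of size greater than $d$, then the sets $\{x:h(x)\in B\}$, $h\in\mathcal H$, have VC dimension at most $Cd\log^2k$.

*Proof.* Suppose that these sets shatter $m\ge d$ points. Choose one hypothesis for each of the $2^m$ patterns, and let $F\subseteq[k]^m$ be their restrictions.

Let $F'\subseteq F$ have at least $2^{m/2}$ elements, and let $u$ be uniform on $F'$. The bits $\mathbf 1\{u_i\in B\}$ determine $u$, so one of them has entropy at least half a bit. That bit takes each value with probability at least $1/10$. Hence there are $a\in B$ and $b\notin B$ with $|F'_{i,a}|,|F'_{i,b}|\ge|F'|/(10k)$.

By Lemma A.2 and induction on $t\ge1$, $|F'|\ge2^{m/2}(10k)^{t-1}$ implies $\mathrm{sh}(F')\ge2^t$. Therefore
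$$
\frac{m}{2\log_2(10k)}\le\log_2\mathrm{sh}(F)\le\log_2\sum_{j\le d}\binom mjk^{2j}\le d\log_2\frac{emk^2}{d}.
$$
The ratio $q=m/d$ thus satisfies $q\le2\log_2(10k)\log_2(eqk^2)$, which forces $q\le C\log^2k$. ∎

**Lemma A.5 (Clipped means).** Let $\psi(t)=\max(-1,\min(t,1))$ and $\theta>0$. Consider $M$ random sequences $(W_i)_{i\le n}$, each with independent terms satisfying $\mathbb EW_i^2\le\sigma^2$. With the maximum taken over these sequences,
$$
\mathbb E\max\Big|\frac1{n\theta}\sum_i\psi(\theta W_i)-\frac1n\sum_i\mathbb EW_i\Big|\le\frac{\log(2M)}{n\theta}+\theta\sigma^2 .
$$

*Proof.* For all real $t$, $e^{\psi(t)}\le1+t+t^2$. Since $\psi$ is odd, for either sign we get
$$
\mathbb E\exp\Big(\pm\sum_i\big(\psi(\theta W_i)-\theta\,\mathbb EW_i\big)\Big)\le e^{n\theta^2\sigma^2}.
$$
Sum over the sequences and the signs, and apply Jensen's inequality. ∎

We also use the following case of the uniform entropy bound, with envelope $|g|$ (van der Vaart & Wellner, 1996, Theorems 2.6.4 and 2.14.1).

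**Lemma A.6 (VC classes).** Let $\mathcal A$ be a family of subsets of $\mathcal X$ with VC dimension at most $V$, where $V\ge1$, and let $\mathbb Eg(z)^2\le\sigma^2$. For i.i.d. pairs $(x_i,z_i)$,
$$
\mathbb E\sup_{A\in\mathcal A}\Big|\frac1n\sum_i\mathbf 1_A(x_i)g(z_i)-\mathbb E[\mathbf 1_A(x)g(z)]\Big|\le C\sigma\sqrt{V/n}.
$$

## B Analysis of the minimax risk

### B.1 Lower bound

We use the method of Assouad (1983) to prove a weighted statement. For every shattered cube and all positive weights $w_i$ summing to one,
$$
R_n\ge\frac1{64}\sum_{i\le d}w_i\rho_i,\qquad\rho_i=\rho^{x_i}_{1/(nw_i)}(a_i,b_i).\tag{4}
$$
The choice $w_i=1/d$ gives $R_n\ge\varepsilon_n/64$.

**Two laws at each point.** Fix $i$. Let $\nu=(\mu^+-\mu^-)/2$ and $\mu$ attain $\rho_i$, where $\mu^+,\mu^-,\mu\in\mathcal C_{x_i}$. Set
$$
\pi_i^\pm=\tfrac1{16}\mu^\pm+\tfrac1{16}\mu+\alpha\mu^{a_i}+(\tfrac78-\alpha)\mu^{b_i}.
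$$
The first two terms have total mass $1/8$. So some $\alpha\in[3/8,1/2]$ makes $a_i$ and $b_i$ equally likely under $\pi=(\pi_i^++\pi_i^-)/2$. Both laws lie in $\mathcal C_{x_i}$, and $\pi_i^\pm=\pi\pm\nu/16$.

Under either law, $a_i$ and $b_i$ each have probability at least $3/8$, and every other label has probability at most $1/8$. Hence $a_i$ is more likely than every other label by at least $\rho_i/16$ under $\pi_i^+$. The same holds for $b_i$ under $\pi_i^-$. Since $\pi\ge\mu/16$,
$$
\sum_z\Big(\sqrt{\pi^+_{i,Z}(z)}-\sqrt{\pi^-_{i,Z}(z)}\Big)^2\le\sum_z\frac{(\nu_Z(z)/8)^2}{2\pi_Z(z)}\le\frac{\chi(\nu,\mu)}8\le\frac1{8nw_i}.
$$

**Averaging over the cube.** For $\omega\in\{+,-\}^d$, let $P_\omega$ put mass $w_i$ on $x_i$ and use the conditional law $\pi_i^{\omega_i}$ there. It is admissible, and shattering provides a Bayes classifier in $\mathcal H$.

Let $\omega$ and $\omega'$ differ only at $i$. By subadditivity, the two laws of the observed sample have squared Hellinger distance at most $1/8$. Their total variation distance is therefore at most $\sqrt{1/8}<1/2$. For any learner, the two probabilities of missing the Bayes label at $x_i$ then sum to at least $1/2$. For uniform $\omega$, the label at $x_i$ is missed with probability at least $1/4$, and a miss costs at least $w_i\rho_i/16$. Summing over $i$ proves (4). ∎

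**The example of Remark 4.2.** Let $k=2$ and $\mathcal X=[D]$ with $D=\lfloor\sqrt n\rfloor$, and let $\mathcal H$ contain all classifiers. Flip the label at $x$ with probability $(1-\sqrt{x/D})/2$, so that $\rho^x_\lambda(1,2)=\min(1,\sqrt{\lambda D/x})$. A shattered cube of size $d$ contains a point $x\ge d$, so $\varepsilon_n\le\sqrt{D/n}$. Applying (4) with $w_x\propto1/x$ gives $R_n\ge\frac1{64}\sqrt{D\log D/n}$.

### B.2 Upper bound

Write $\varepsilon=\varepsilon_n$, $L=\log(2nk^2)>2$ and $J=\lceil\log_2n\rceil$. The cases $\varepsilon\in\{0,1\}$ are trivial, so assume $0<\varepsilon<1$. By part 3 of Lemma A.1, $1\le d_N<n$ and $\sqrt{d_N/n}\le\varepsilon$.

Condition on $x_1,\dots,x_n$. Let $F\subseteq[k]^n$ be the restriction of $\mathcal H$ to these points, and define
$$
\mathrm{Acc}(h)=P(h(x)=y),\qquad\mathrm{Acc}_n(u)=\frac1n\sum_iP(y=u_i\mid x_i).
$$

**Nets.** For $0\le j\le J$, put $d_j=\min(2^j,n)$ and $\lambda_j=d_j/n$. At level $j$, mark $\{a,b\}$ at coordinate $i$ if $\rho^{x_i}_{\lambda_j}(a,b)>\varepsilon$. By (3), $F$ shatters no marked cube of size $d_j$.

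Let $N_j$ be a maximal subset of $F$ in which any two distinct elements form a marked pair at some coordinate. Lemma A.3 gives $\log|N_j|\le2d_jL^2$. By maximality, each $u\in F$ has a representative $u^{(j)}\in N_j$ with
$$
\rho^{x_i}_{\lambda_j}(u_i,u_i^{(j)})\le\varepsilon\quad\text{for all }i.
$$
Since $d_0=1$, the net $N_0$ has a single element $u^\circ$. Since $\rho_1(a,b)=1>\varepsilon$ for $a\ne b$, we have $u^{(J)}=u$. Monotonicity in $\lambda$ and the triangle inequality give
$$
\rho^{x_i}_{\lambda_{j-1}}\big(u_i^{(j)},u_i^{(j-1)}\big)\le2\varepsilon.\tag{5}
$$

**The learner.** Let $W_i^{u,j}$ be the score of Lemma 3.4 for the point $x_i$, the index $\lambda_{j-1}$ and the pair $(u_i^{(j)},u_i^{(j-1)})$, evaluated at $z_i$. With $\theta_j=\lambda_jL/(6\varepsilon)$, set
$$
\widehat A(u)=\sum_{j=1}^J\frac1{n\theta_j}\sum_{i=1}^n\psi\big(\theta_jW_i^{u,j}\big).
$$
The learner returns a hypothesis $\hat h\in\mathcal H$ whose restriction maximizes $\widehat A$.

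**Error at one level.** The nets depend only on the instances, so the $W_i^{u,j}$ are conditionally independent over $i$. By (5) and Lemma 3.4, the average of their means is within $2\varepsilon$ of $\mathrm{Acc}_n(u^{(j)})-\mathrm{Acc}_n(u^{(j-1)})$. Their second moments are at most $100\varepsilon^2/\lambda_{j-1}\le200\varepsilon^2/\lambda_j$.

As $u$ varies, level $j$ has $M\le|N_j||N_{j-1}|$ distinct sequences, and $\log(2M)\le5d_jL^2$. By Lemma A.5, the expected maximal error at this level is at most
$$
2\varepsilon+\frac{5d_jL^2}{n\theta_j}+\frac{200\varepsilon^2\theta_j}{\lambda_j}\le2\varepsilon+30\varepsilon L+34\varepsilon L\le65\varepsilon L.
$$
The differences telescope, so
$$
\mathbb E\max_{u\in F}\big|\widehat A(u)-\mathrm{Acc}_n(u)+\mathrm{Acc}_n(u^\circ)\big|\le65JL\varepsilon.\tag{6}
$$

**From the sample to the population.** Lemma A.3 with all pairs marked gives $\log|F|\le2(d_N+1)L^2$, hence $\log(2|F|)\le5d_NL^2$. The functions $x\mapsto P(y=h(x)\mid x)$ take values in $[0,1]$ and have at most $|F|$ restrictions to the sample. Symmetrization and the maximal inequality for finitely many Rademacher sums give
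$$
\mathbb E\sup_{h}|\mathrm{Acc}_n(h)-\mathrm{Acc}(h)|\le2\sqrt{10d_NL^2/n}\le7L\varepsilon.\tag{7}
$$
Since $\hat h$ maximizes $\widehat A$, its excess risk is at most twice the sum of the two suprema in (6) and (7). Its expected excess risk is therefore at most $(130J+14)L\varepsilon\le144JL\varepsilon$. ∎

## C Analysis of the tree loss

### C.1 Proof of Theorem 4.3

Since $\rho_1(a,b)=1>\varepsilon$ for $a\ne b$, all weights are at most $n-1$. Fix an edge $e$. Every pair with exactly one label in $B_e$ has weight at most $\kappa_e$, since otherwise exchanging it with $e$ would increase the weight of the tree. Every such pair therefore satisfies
$$
\rho_{(\kappa_e+1)/n}(a,b)>\varepsilon\ge\varepsilon_n .
$$
By (3), $\mathcal H$ shatters no cube of size $\kappa_e+1$ made of such pairs.

If $\kappa_e=0$, it follows that $\mathbf 1\{h(x)\in B_e\}$ does not depend on $h\in\mathcal H$. If $\kappa_e\ge1$, Lemma A.4 bounds the VC dimension of these indicators by $C\kappa_e\log^2k$.

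Put $f_e(y)=\mathbf 1\{y=a_e\}-\mathbf 1\{y=b_e\}$. Summing along the path from the root to $h(x)$ gives
$$
\mathbf 1\{y=h(x)\}=\mathbf 1\{y=1\}+\sum_e\mathbf 1\{h(x)\in B_e\}f_e(y).
$$
Up to a term that does not depend on $h$, we thus have
$$
\mathrm{Acc}(h)=\sum_{e:\,\kappa_e\ge1}\mathbb E\big[\mathbf 1\{h(x)\in B_e\}f_e(y)\big].
$$
Rule (1) maximizes the same sum, with $g_e(z)$ in place of $f_e(y)$ and sample averages in place of expectations.

For each edge, the first replacement changes the term by at most $\varepsilon$, by Lemma 3.4 applied conditionally on $x$. By Lemma A.6, the expected supremum over $h$ of the second change is at most
$$
C\cdot\frac{5\varepsilon}{\sqrt{\kappa_e/n}}\cdot\sqrt{\frac{\kappa_e\log^2k}{n}}=5C\varepsilon\log k .
$$
Summing over at most $k-1$ edges and doubling bounds the excess risk. The bound on $R_n$ follows by taking $\varepsilon=\varepsilon_n$, the cases $\varepsilon_n\in\{0,1\}$ being trivial. ∎

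### C.2 Proof of Corollary 4.4

Let $\varepsilon'_n$ be the maximum of $\rho_{\lambda_{ab}}(a,b)$ over pairs with $d_{ab}\ge1$. Clearly $\varepsilon_n'\le\varepsilon_n$. In a shattered cube of size $d\le n$, some pair occurs at least $d/k^2$ times. For that pair, Lemma A.1 gives $\rho_{d/n}(a,b)\le k\rho_{\lambda_{ab}}(a,b)$. Hence $\varepsilon'_n\le\varepsilon_n\le k\varepsilon'_n$.

Now fix $a\ne b$ and $\lambda>0$. Put $f=e_a-e_b$ and
$$
r=\sqrt{\lambda f^\top(G+\lambda I)^{-1}f}=\max\{f^\top v:\ \|v\|_2^2+v^\top Gv/\lambda\le1\}.
$$
Since $T^\top p\le T^\top\mathbf 1$ entrywise, the sum in (2) is at least $v^\top Gv$. Every feasible $v$ in (2) therefore has $\|v\|_2^2+v^\top Gv/\lambda\le2$, and $\rho_\lambda(a,b)\le\sqrt2\,r$.

The maximizer $v^*$ defining $r$ is proportional to $(G+\lambda I)^{-1}f$. It is orthogonal to $\mathbf 1$, because $G$ is symmetric and $G\mathbf 1=\mathbf 1$. For uniform $p$, the sum in (2) equals $kv^\top Gv$. Hence $v^*/\sqrt k$ is feasible in (2), and $\rho_\lambda(a,b)\ge r/\sqrt k$.

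Together these give $r_n/\sqrt k\le\varepsilon_n\le\sqrt2\,k\,r_n$, and Theorem 4.3 completes the proof. ∎

## D Limit of loss correction

### D.1 Channels with one weak direction

Let $v\in\mathbb R^k$ be nonzero and orthogonal to $\mathbf 1$. Suppose that the entries of $\Pi=vv^\top/\|v\|_2^2$ are at most $3/k$ in absolute value. For $s\in(0,1)$, set
$$
T=\frac7{8k}\mathbf 1\mathbf 1^\top+\frac18\big(I-(1-s)\Pi\big).\tag{8}
$$
This is a symmetric invertible channel with entries at least $1/(2k)$, and $Tv=sv/8$.

Let $u$ be feasible in (2) at index $\lambda$, and write $u=\alpha v+w$ with $w\perp v$. By Cauchy–Schwarz, $\|Tu\|_2\le\|Tu\|_1\le\sqrt\lambda$. Since $Tu=(s\alpha v+w)/8$,
$$
\|w\|_2\le8\sqrt\lambda,\qquad\|u\|_2\le8\sqrt\lambda/s.\tag{9}
$$

### D.2 Proof of Theorem 4.5

Let $v_a=(a-\frac{k+1}2)/\lfloor k^2/4\rfloor$. Then $\mathbf 1^\top v=0$, $\|v\|_1=1$ and $\|v\|_\infty\le2/k$. The entries of $\Pi$ are at most $\frac{3(k-1)}{k(k+1)}$ in absolute value. Use the channel (8) with $s=k^{-5}$, and take
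$$
D=k^{10},\qquad\mathcal X=[D],\qquad\mathcal H=\bigcup_{a<k}\{a,a+1\}^{\mathcal X}.
$$

**The minimax risk is small.** For cubes of size one, (9) gives $\rho_{1/n}\le8\sqrt2/(s\sqrt n)=8\sqrt2\,k^{-2}$.

A shattered cube of size at least two uses only adjacent labels. Indeed, both labels at one point must be within distance one of both labels at another. Such a cube has $\lambda\le D/n=k^{-4}$. By (9), $|\alpha|\le1+\|w\|_1\le1+8\sqrt{k\lambda}$, so
$$
|u_a-u_{a+1}|\le\frac{|\alpha|}{\lfloor k^2/4\rfloor}+8\sqrt{2\lambda}\le Ck^{-2}.
$$
Hence $\varepsilon_n\le Ck^{-2}$, and Theorem 4.1 bounds $R_n$.

Now fix a loss and a way of breaking ties. Put $\phi_a=-\tilde\ell(a,\cdot)$, rescaled so that $\max_{a,b}\|\phi_a-\phi_b\|_\infty=1$. Suppose, for a contradiction, that rule (1) has expected excess risk below $1/(256k)$ under every admissible distribution.

**Distant labels force small means.** Take $a,b$ with $|a-b|\ge k/4$, and put $g=\phi_a-\phi_b$. Choose $\tilde v=\pm v$ with $\tilde v_a-\tilde v_b\ge1/k$. For any labels $y,y'$, put all the mass on one instance and use the label laws
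$$
p^\pm=\tfrac38(e_a+e_b)+\tfrac1{4k}\mathbf 1\pm\tfrac1{32}\Big(\tilde v+\frac{e_y-e_{y'}}{4k}\Big).
$$
These are probability vectors. Under $p^+$, every label other than $a$ costs at least $1/(64k)$. So the rule outputs $a$ with probability above $3/4$, and on that event $\sum_ig(z_i)\ge0$. Since $|g|\le1$, Chebyshev's inequality gives $\langle p^+,Tg\rangle\ge-2/\sqrt n$. In the same way, $\langle p^-,Tg\rangle\le2/\sqrt n$.

Subtracting, and using $|\langle\tilde v,Tg\rangle|\le s/8$, we obtain for large $k$
$$
(Tg)_y-(Tg)_{y'}\ge-4k\Big(\frac{64}{\sqrt n}+\frac s8\Big)\ge-k^{-4}.
$$
Thus all entries of $Tg$ are within $k^{-4}$ of each other. The largest is at least $-2/\sqrt n$ and the smallest is at most $2/\sqrt n$, so $\|Tg\|_\infty\le2k^{-4}$.

For any two adjacent labels, one of the labels $1$ and $k$ is at distance at least $k/4$ from both. Therefore
$$
\|T(\phi_a-\phi_{a+1})\|_\infty\le4k^{-4}\quad\text{for all }a<k.\tag{10}
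$$

**Adjacent labels then overfit.** Choose the ordered pair $(a,a')$ of adjacent labels that maximizes
$$
\sigma^2=\sum_zT_{az}\big(\phi_{a'}(z)-\phi_a(z)\big)^2 .
$$
Some adjacent pair differs by at least $1/k$ in sup norm, and the entries of $T$ are at least $1/(2k)$. Hence $\sigma^2\ge1/(2k^3)$ and $\|\phi_{a'}-\phi_a\|_\infty\le\sqrt{2k}\,\sigma$. Put $\tau=k^2\sigma\ge\sqrt{k/2}$.

Let $x$ be uniform on $[D]$, and let $y=a$ always. Define
$$
S_x(b)=\sum_{i=1}^n\mathbf 1\{x_i=x\}\big(\phi_b(z_i)-\phi_a(z_i)\big),\qquad U_x=\max_{b:\,|b-a|=1}|S_x(b)| .
$$
Since $n/D=k^4$, (10) gives $|\mathbb ES_x(b)|\le4$ for each neighbor $b$ of $a$. By the choice of $(a,a')$, $\mathbb ES_x(b)^2\le\tau^2+16$. Hence $\mathbb EU_x^2\le3\tau^2$ for large $k$.

The sum $S_x(a')$ has variance between $\tau^2-16$ and $\tau^2$, and its i.i.d. terms are bounded by $\sqrt2\,k^{-3/2}\tau$. By the Berry–Esseen theorem, $P(S_x(a')\ge\tau)\ge1/7$ once $k$ exceeds a universal constant. Its positive part therefore satisfies $\mathbb E[S_x(a')_+]\ge\tau/7$.

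We claim that
$$
\sum_xS_x(a')_+\le\sum_x\mathbf 1\{\hat h(x)\ne a\}\,U_x .
$$
This is immediate if $\hat h$ never takes the value $a$. Otherwise all values of $\hat h$ are within one of $a$, so the right side is at least $\sum_xS_x(\hat h(x))$. The rule maximizes this last sum over $\mathcal H$. The hypothesis that equals $a'$ where $S_x(a')>0$, and $a$ elsewhere, attains the left side. This proves the claim.

The excess risk is the fraction of points with $\hat h(x)\ne a$. Taking expectations and applying Cauchy–Schwarz gives
$$
\tau/7\le\sqrt{\mathbb E\,\mathcal E_P(\hat h)}\cdot\sqrt3\,\tau .
$$
Hence $\mathbb E\,\mathcal E_P(\hat h)\ge1/147$, a contradiction. ∎

## E Computations for the examples

### E.1 Proof of Proposition 5.1

Use (8) with $k=3$, $v=(1+n^{-1/2},\,1-n^{-1/2},\,-2)$ and $s=n^{-2}$. Each of the two classes shatters only cubes of size one.

A feasible $u=\alpha v+w$ at $\lambda=1/n$ has $|\alpha|\le\|u\|_2/\|v\|_2\le1/2$. By (9), $u_1-u_2\le(1+8\sqrt2)/\sqrt n$. Theorem 4.3 then gives $R_n\le C/\sqrt n$ for $\mathcal H_{12}$.

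The vector $u=v/4$ is feasible, because the sum in (2) is at most $6\|Tu\|_2^2\le s^2\le1/n$. Thus $\rho_{1/n}(1,3)\ge3/4$, and Theorem 4.1 gives $R_n\ge3/256$ for $\mathcal H_{13}$.

On $\mathcal H_{12}$, the unbiased rule outputs label $2$ whenever $\sum_ig(z_i)<0$, where $f=e_1-e_2$ and
$$
g=T^{-1}f=8(f-\Pi f)+(8/s)\Pi f=c_nv+O(1),\qquad c_n=\frac{16\,n^{3/2}}{\|v\|_2^2}.
$$
Let $y=1$ always. Then $g(z)/c_n$ is uniformly bounded and has mean $1/c_n=O(n^{-3/2})$. Its variance is bounded away from zero, since the entries of $T$ are at least $1/6$. By the Berry–Esseen theorem, the rule outputs label $2$ with probability tending to $1/2$, and this output has excess risk $1$. ∎

### E.2 Proof of Proposition 5.2

Identify the labels with $\mathbb Z/k\mathbb Z$. Put $\lambda=d_N/n$ and $W=\lceil\lambda^{-1/4}\rceil\le2\lambda^{-1/4}$, so that $k\ge4W+1$. For a label $a$ and $1\le w\le2W$, let $t_{a+j}=(-1)^j(w-|j|)$ for $|j|\le w$, and let $t$ vanish elsewhere. Direct computation gives
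$$
\|t\|_\infty=w,\qquad\|t\|_1=w^2,\qquad Tt=\tfrac12e_a-\tfrac{(-1)^w}4(e_{a-w}+e_{a+w}).
$$

**Upper bound.** A feasible $v$ in (2) has $\|Tv\|_1\le\sqrt\lambda$. Since $\langle v,Tt\rangle=\langle Tv,t\rangle$,
$$
|v_a|\le2w\sqrt\lambda+\tfrac12\big(|v_{a-w}|+|v_{a+w}|\big).
$$
Averaging over $w\in[W]$ gives $|v_a|\le2W\sqrt\lambda+1/(2W)\le\frac92\lambda^{1/4}$. Hence $\rho_\lambda\le9\lambda^{1/4}$ for all pairs. No shattered cube has size above $d_N$, so $\varepsilon_n\le9\lambda^{1/4}$.

**Lower bound.** Take $w=2W$ and $v=t/w^2$. Since $w$ is even, $\mathbf 1^\top v=\mathbf 1^\top Tv=0$. Also $\|v\|_1=1$ and $\|Tv\|_1=w^{-2}$. For $p=|Tv|/\|Tv\|_1$ we have $Tp\ge p/2$, so the sum in (2) is at most $2w^{-4}\le\lambda/2$.

If $b$ is at odd cyclic distance from $a$, then $v_b\le0$, and
$$
\rho_{\lambda/2}(a,b)\ge v_a=1/w\ge\lambda^{1/4}/4 .
$$
At least half of all label pairs are at odd cyclic distance. Apply a uniformly random permutation of the labels to a shattered cube of size $d_N$. The resulting cube is still shattered, and for some permutation at least $d_N/2$ of its pairs are at odd distance. Using these pairs in (3) gives $\varepsilon_n\ge\lambda^{1/4}/4$. ∎
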